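# Exact Optimality of Riemannian Gradient Descent for Geometry-Agnostic Equilibrium Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian gradient descent (RGD) finds the zero of a smooth, strongly monotone vector field with condition number $\kappa$ in $O(\kappa^2\log(1/\epsilon))$ steps, whatever the curvature. In Euclidean space, extragradient needs only $O(\kappa\log(1/\epsilon))$ steps, so one expects some method to have both features. We prove that no method built from exponential maps, logarithms, parallel transports and derivatives of any order does. The best curvature-free bound on the relative residual after $T$ rounds is exactly $(1-\kappa^{-2})^{T/2}$, and RGD attains it. The lower bound holds in dimension four and with unlimited parallelism. For methods that do not use logarithms, it holds on three-dimensional Hadamard manifolds. For merely monotone fields, these methods have no curvature-free rate at all.

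## 1 Introduction

Many equilibrium problems in machine learning, including convex-concave min-max problems and monotone games, amount to finding a zero of a monotone operator. In Euclidean space the cost of this task is well understood. For a $\mu$-strongly monotone, $\ell$-Lipschitz operator with $\kappa=\ell/\mu$, gradient descent takes order $\kappa^2\log(1/\epsilon)$ steps. Extragradient lowers this to $\kappa\log(1/\epsilon)$ and still converges when $\mu=0$ [12, 16].

When the variables are covariance matrices, subspaces or rotations, the operator becomes a vector field on a Riemannian manifold. Extragradient has been carried over to this setting, but its guarantees deteriorate with the curvature. Cai, Jordan, Lin, Oikonomou and Vlatakis-Gkaragkounis [2] showed that RGD is *geometry-agnostic*: it keeps its Euclidean rate on every complete manifold. They asked whether this property is compatible with a linear dependence on $\kappa$, and whether it extends to monotone problems.

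Their analysis is stated for games, but it uses only the monotonicity and smoothness of the vector field, and later work treats it as a result on variational inequalities [9, 15]. We show that at this level of generality both answers are negative for every method built from the standard manifold operations.

**Related works.** Riemannian extragradient and optimistic methods are analyzed in [9, 10, 17, 20], and proximal methods in [13]. All of these rates involve curvature bounds. For min-max problems on Hadamard manifolds, Roux, Martínez-Rubio and Pokutta [15] obtain nearly Euclidean gradient complexity, by solving geometric subproblems whose cost is not counted.

Earlier Riemannian lower bounds concern geodesically convex minimization on a known manifold [4, 5, 6, 8, 18]. In the smooth strongly convex case they give $\tilde\Omega(\kappa)$, and they cannot give more, since RGD has a rate linear in $\kappa$ for minimization. We know of no earlier lower bound for strongly monotone fields, valid for general methods, that is superlinear in $\kappa$.

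**Contributions.** Let $D$ be the initial distance to the solution.

1. We determine the minimax rate over complete manifolds exactly (Theorem 4.5):
$$\inf_{T\text{-round methods}}\ \sup_{\text{instances}}\ \frac{\mathbb E\|F(x^T)\|}{\ell D}=\Big(1-\frac1{\kappa^2}\Big)^{T/2}.$$
The methods may toss coins and make any finite number of parallel calls in each round.
2. Curvature polynomial in $\kappa$ already forces a deterministic method to evaluate $\Omega(\kappa^2)$ exponential maps (Theorem 4.6). So even a polylogarithmic dependence on curvature is incompatible with a linear dependence on $\kappa$.
3. For $\kappa\ge8$, RGD remains exactly optimal on Hadamard manifolds among randomized methods that do not use logarithms (Theorem 4.9). With both logarithms and nonpositive curvature, it can be beaten (Proposition 4.11).

Technically, our lower bounds fix the vector field and hide the metric. Monotonicity and smoothness restrict how the metric varies along the flow of $F$, but hardly restrict how it varies across the flow. An adversary can therefore bend a geodesic as soon as it enters unexplored territory.

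The results have two limitations. They count exponential maps, so they do not bound gradient complexity when geometric computation is free. Also, the hard instances are general vector fields, so they do not exclude faster methods that exploit the player structure of a game.

**Organization.** Section 2 fixes notation and Section 3 defines the methods. Section 4 proves the main results and Section 5 lists open problems. The appendices contain further credits and the remaining proofs.

## 2 Preliminaries

Manifolds are smooth, connected, complete and without boundary. We write $g=\langle\cdot,\cdot\rangle$ for the metric, $\nabla$ for its connection, $\Gamma$ for parallel transport and $\ddot c=\nabla_{\dot c}\dot c$ for the acceleration of a curve. For a vector field $F$, we write $F^\flat=\langle F,\cdot\rangle$, and $Fu$ is the derivative of a function $u$ along $F$. We use the identities
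$$2\langle\nabla_vF,w\rangle=(\mathcal L_Fg)(v,w)+dF^\flat(v,w),\tag{1}$$
$$\tfrac{d}{ds}\langle F,\dot c\rangle=\langle\nabla_{\dot c}F,\dot c\rangle+\langle F,\ddot c\rangle.\tag{2}$$

A Hadamard manifold is simply connected and has nonpositive sectional curvature. On such a manifold, $\frac12d(x,\cdot)^2$ is geodesically $1$-strongly convex.

## 3 Geometry-Agnostic Methods

**Definition 3.1.** An instance in $\mathcal F(\mu,\ell)$ consists of a manifold $\mathcal M$, a point $x^0$ and a smooth vector field $F$ such that, for all tangent vectors $v$,
$$\langle\nabla_vF,v\rangle\ge\mu\|v\|^2,\qquad\|\nabla_vF\|\le\ell\|v\|.$$

Integrated along geodesics, these are the monotonicity and smoothness conditions of [2]. For $\mu>0$ the field has a zero $x^\star$ [2], which is unique by (2). We assume $\ell>\mu>0$ and set
$$D=d(x^0,x^\star),\qquad\beta=\arcsin(1/\kappa),\qquad\lambda=\ell\cos\beta.$$

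**Definition 3.2.** A method holds a list of points, each with an orthonormal frame. Initially the list contains only $x^0$. The method accesses the instance through three oracles, whose inputs and outputs are expressed in these frames.

1. **Local** returns $F$, the curvature tensor and all their covariant derivatives at a listed point.
2. **Log** returns, for two listed points, the initial velocity and parallel transport of every minimizing geodesic between them.
3. **Exp** takes a listed point $x$ and any $v\in T_x\mathcal M$. It adds $\mathrm{Exp}_x(v)$ to the list, with the transported frame.

A *round* is a finite batch of simultaneous calls to Exp. The other oracles and all computation are free. A $T$-round method outputs a listed point $x^T$ after $T$ rounds. A randomized method also depends on a random seed. It *tosses coins* if the seed takes countably many values, which includes the deterministic case.

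The following bound is the noiseless case of the computation in the descent lemma of [2].

**Lemma 3.1.** *RGD, defined by $x^{t+1}=\mathrm{Exp}_{x^t}(-\eta F(x^t))$ with $\eta=\mu/\ell^2$, satisfies $\|F(x^T)\|\le(1-\kappa^{-2})^{T/2}\ell D$.*

*Proof.* Let $\Delta=\Gamma F(x^{t+1})-F(x^t)$, with transport along the step. Then $\langle\Delta,F(x^t)\rangle\le-\mu\eta\|F(x^t)\|^2$ and $\|\Delta\|\le\ell\eta\|F(x^t)\|$. Hence, for every $\eta>0$,
$$\|F(x^{t+1})\|^2\le(1-2\mu\eta+\ell^2\eta^2)\|F(x^t)\|^2.\tag{3}$$
Take $\eta=\mu/\ell^2$ and use $\|F(x^0)\|\le\ell D$. ∎

**Example 3.1.** Transport and reversal along an earlier step need no call to Log. On Hadamard manifolds, this covers the iterates of extragradient [9], corrected extragradient [10, 20], optimistic gradient [17], adaptive RGD [2] and Newton's method.

**Example 3.2.** Geodesic averaging, anchoring and inner solvers for proximal steps [13] use Log. Each sequential inner step counts as a round.

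## 4 Geometry-Agnostic Lower Bounds

### 4.1 Complete Manifolds

Fix $T$ and two tolerances $\delta,\omega\in(0,1/4]$. Put
$$R_t=\big((1-\omega)^3\cos\beta\big)^t,\qquad r_c=R_T/2,\qquad a=\omega^2/9.$$
Let $r=|x|$ on $\mathbb R^4$. Let $\theta_1,\theta_2,\theta_3$ be an invariant orthonormal coframe of the unit sphere, with $d\theta_1=2\theta_2\wedge\theta_3$. On $\{r\ge r_c\}$, let $g_0$ be the cone metric with orthonormal coframe
$$e^0=dr,\qquad e^1=ar\,\theta_1,\qquad e^2=\sqrt a\,r\,\theta_2,\qquad e^3=\sqrt a\,r\,\theta_3.$$
In the dual frame, define
$$F=r(\mu e_0+\lambda e_1).$$
As on every cone, $\nabla(re_0)=I$. The Hopf field $re_1$ is Killing, and $d(re_1)^\flat=2(e^0\wedge e^1+e^2\wedge e^3)$. By (1), $J=\nabla(re_1)$ is skew and orthogonal. Thus
$$\nabla F=\mu I+\lambda J,\qquad\|F\|=\ell r,\qquad(r^2)''=2\ \text{ along unit-speed geodesics}.\tag{4}$$

**Lemma 4.1.** *The pair $(g_0,F)$ extends smoothly to $\mathbb R^4$, with constants $((1-\delta)\mu,(1+\delta)\ell)$, so that $\|F\|=\ell r$ and $r$ is the distance to the origin.*

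The proof is in Appendix B. We next perturb the metric orthogonally to $F$. Call $u\in C_c^\infty(\{r>r_c\})$ *admissible* if $|u|\le\delta$ and $|Fu|\le\delta\mu$. Its other derivatives are unrestricted. Define
$$h=g_0-\frac{F^\flat\otimes F^\flat}{\|F\|^2},\qquad g_u=g_0+(e^{2u}-1)h.$$

**Lemma 4.2.** *For admissible $u$, the metric $g_u$ is complete and has the following properties.*

*(a) $F$ has constants $((1-\delta)\mu,(1+4\delta)\ell)$. Both $F^\flat$ and $\|F\|=\ell r$ are the same as for $g_0$.*

*(b) For $R\ge r_c$, every minimizing geodesic between points of $\{r\ge R\}$ stays in $\{r>(1-\omega)R\}$.*

*Proof.* Completeness follows from $e^{-2\delta}g_0\le g_u\le e^{2\delta}g_0$. Since $h(F,\cdot)=0$, the form $F^\flat$ and the norm $\|F\|$ are unchanged.

On the cone, $\mathcal L_Fg_0=2\mu g_0$, and hence $\mathcal L_Fh=2\mu h$. By (1),
$$g_u(\nabla^u_vF,w)=\mu\,g_u(v,w)+(Fu)\,e^{2u}h(v,w)+\lambda\,g_0(Jv,w).$$
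With respect to $g_u$, the second term has norm at most $\delta\mu$. The third is skew and has norm at most $e^{2\delta}\lambda$. Since $e^{2\delta}+\delta\le1+4\delta$, this proves (a).

A geodesic violating (b) has a subarc of length at least $2e^{-\delta}\omega R$ with both ends on $\{r=R\}$. This level set has diameter at most $e^\delta\pi\sqrt a\,R<2e^{-\delta}\omega R$, so the subarc is not minimizing. ∎

The next lemma turns curves whose acceleration is nearly orthogonal to $F$ into geodesics. Speeds and accelerations refer to $g_0$.

**Lemma 4.3.** *Let $\mathcal S\subset\{r>r_c\}$ be open. Let $c_i:[0,S_i]\to\mathbb R^4$ be finitely many embedded unit-speed curves whose arcs $c_i((0,S_i])$ are disjoint and lie in $\mathcal S$. Suppose that, for some $s_1>0$, each $c_i$ is a geodesic on $[0,s_1]$ and satisfies*
$$|\langle\ddot c_i,F\rangle|<\tfrac14\delta\mu\,h(\dot c_i,\dot c_i)\quad\text{on }[s_1,S_i].\tag{5}$$
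*Then there is an admissible $w\in C_c^\infty(\mathcal S)$ such that every $c_i$ is a unit-speed geodesic of $g_w$.*

*Proof.* Set $X_i=\ddot c_i/h(\dot c_i,\dot c_i)$ on $[s_1,S_i]$, and $X_i=0$ before $s_1$. This is a smooth normal field. In thin tubular neighborhoods of the slightly prolonged curves, cut off the function $\mathrm{Exp}_{c_i(s)}(v)\mapsto\langle X_i(s),v\rangle$. This gives $w_0\in C_c^\infty(\mathcal S)$ that vanishes on each $c_i$ and has gradient $X_i$ there.

By (5), there is a cutoff $\chi\in C_c^\infty(\mathcal S)$, with values in $[0,1]$, that equals $1$ near all $c_i([s_1,S_i])$ and is supported in $\{|Fw_0|<\delta\mu/2\}$. Put
$$w=\tau\chi\sin(w_0/\tau).$$
Then $|w|\le\tau$ and $|Fw|\le\delta\mu/2+\tau|F\chi|$, so $w$ is admissible for small $\tau$.

Along $c_i$ we have $w=0$ and $\operatorname{grad}w=X_i$. Along any curve on which $w=0$, the Euler–Lagrange equation of $\frac12g_w(\dot c,\dot c)$ reads $\ddot c=h(\dot c,\dot c)\operatorname{grad}w$. Each $c_i$ satisfies it. ∎

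We now construct curves that stay in a shell until $\langle F,\dot c\rangle$ has become large.

**Lemma 4.4.** *Let $R'=(1-\omega)\bar R\cos\beta>r_c$. Let $\gamma$ be a unit-speed $g_0$-geodesic with $r(0)=\bar R$ and $\dot r(0)<0$. For every small $s_1>0$, there is a smooth unit-speed curve $c:[0,S]\to\mathbb R^4$, equal to $\gamma$ on a neighborhood of $[0,s_1]$, such that:*

*(a) $\langle\ddot c,F\rangle=0$ and $h(\dot c,\dot c)>0$ on $[s_1,S]$;*

*(b) $R'<r<\bar R$ on $(0,S]$;*

*(c) $\langle F,\dot c\rangle>\ell R'$ at time $S$.*

*Proof.* Let $f=F/\|F\|$ and $n=\cos\beta\,e_0-\sin\beta\,e_1$. Identify $F^\perp$ with $\mathbb R^3$ through the frame $(n,e_2,e_3)$. Along $\gamma$, put $q=\langle F,\dot\gamma\rangle/\ell$ and $z=\sqrt{r^2-q^2}$.

By (2) and (4), $\dot q=\sin\beta$, and $z^2$ is a nonnegative quadratic in $s$ with leading coefficient $\cos^2\beta$. So $z>0$ for small $s>0$. There $\gamma$ solves
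$$\dot c=\frac{qf+z\nu}{\sqrt{q^2+z^2}},\qquad\dot q=\sin\beta,\qquad\dot z=\nu_1\cos\beta\tag{6}$$
for some unit vector $\nu(s)\in\mathbb R^3$.

Conversely, continue $\nu$ beyond $s_1$ as any smooth unit vector, and solve (6). While $z>0$ and $\sqrt{q^2+z^2}>r_c$, the curve $c$ has unit speed and
$$\dot r=\frac{q\sin\beta+z\nu_1\cos\beta}{\sqrt{q^2+z^2}}=\frac d{ds}\sqrt{q^2+z^2}.$$
Thus $r=\sqrt{q^2+z^2}$ and $\langle F,\dot c\rangle=\ell q$. Property (a) then follows from (2) and $h(\dot c,\dot c)=z^2/r^2$. It remains to choose $\nu$.

Let $q_1,z_1,r_1$ be the values at $s_1$. For small $s_1$ we have $(1-\omega)\bar R<r_1<\bar R$ and $\dot r(s_1)<0$. The latter implies $q_1<r_1\cos\beta$. Let $S$ be the time at which $q=r_1\cos\beta$, so that (c) holds. On $[s_1,S]$, define
$$\bar z(s)=\min\Big\{z_1+(s-s_1)\cos\beta,\ \sqrt{r_1^2-q(s)^2}\Big\}.$$
This function is concave, is at least $\min\{z_1,r_1\sin\beta\}$, and has slopes in $[-\cos\beta,\cos\beta]$. Moreover,
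$$r_1\cos\beta\le\sqrt{q^2+\bar z^2}\le r_1.$$
The upper bound is immediate. For the lower bound on the first branch, put $t=s-s_1$ and note that $q^2+\bar z^2\ge r_1^2-2tr_1\sin\beta+t^2\ge r_1^2\cos^2\beta$.

Write $\bar z'=\cos\beta\cos\bar\psi$, with $\bar\psi$ nondecreasing in $[0,\pi]$. Let $\psi$ be its mollification at scale $\sigma$. Take $\nu=(\cos\psi,\sin\psi,0)$ after time $s_1+\sigma$, and interpolate smoothly on the sphere during $[s_1,s_1+\sigma]$. Then $|z-\bar z|\le(2+\pi)\sigma$. For small $\sigma$, this gives $z>0$ and (b). ∎

**Theorem 4.5.** *Let $\kappa>1$ and $\xi\in(0,1)$. For every coin-tossing $T$-round method, there is a four-dimensional instance in $\mathcal F(\mu,\ell)$ on which, with probability at least $1-\xi$,*
$$\|F(x^T)\|\ge(1-\xi)\,(1-\kappa^{-2})^{T/2}\,\ell D.\tag{7}$$

*Proof.* Fix finitely many seeds of total probability at least $1-\xi$, and take $r(x^0)=1$. We construct admissible functions $u_t$, supported in $\{r>R_t\}$, with the following property: under $g_{u_t}$ and for each chosen seed, all geodesics requested in the first $t$ rounds lie in $\{r\ge R_t\}$. Start with $u_0=0$.

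*Consistency.* Let $u$ be admissible and agree with $u_t$ on $\{r\ge(1-\omega)R_t\}$. The answers of Local and Exp through round $t$ are the same for both metrics. By Lemma 4.2(b), the minimizing geodesics between listed points lie, for both metrics, where the metrics agree. So the answers of Log are also the same, and hence so are the requests of round $t+1$.

*Entry.* Choose any $\bar R\in[(1-\omega)^2R_t,(1-\omega)R_t]$. Put $R'=(1-\omega)\bar R\cos\beta\ge R_{t+1}$ and $\mathcal S=\{R'<r<\bar R\}$. Prolong each nonconstant geodesic requested in round $t+1$ to an infinite unit-speed geodesic of $g_{u_t}$.

Those that never enter $\{r<\bar R\}$ are unaffected by changes inside $\mathcal S$. Each of the others has $\dot r<0$ at its first entry, because $r^2$ is strictly convex there by (4). Let $\gamma_i$ be the distinct $g_0$-geodesics starting from these entry positions and velocities.

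*Steering.* Take $s_1$ so small that the arcs $\gamma_i((0,2s_1])$ are embedded and disjoint, and apply Lemma 4.4. The resulting curves may intersect. Since $1+1<4$, general position removes all intersections by an arbitrarily $C^2$-small perturbation supported after time $s_1$. Reparametrize by arclength. For a small perturbation, properties (b) and (c) persist and (a) implies (5). Lemma 4.3 gives a function $w$. The sum $u_{t+1}=u_t+w$ is admissible because the supports are disjoint.

*Release.* Under $g_{u_{t+1}}$, each entering geodesic follows its curve $c_i$ until time $S_i$. From then on $\langle F,\dot\gamma\rangle$ increases, by (2) and Lemma 4.2(a). Wherever the geodesic goes afterwards,
$$\ell r=\|F\|\ge\langle F,\dot\gamma\rangle>\ell R'.$$
This completes the induction.

Under $g_{u_T}$ we have $\|F(x^T)\|\ge\ell R_T$ and $D\le e^\delta$. Finally, run the construction with $\mu/(1-\delta)$ and $\ell/(1+4\delta)$ in place of $\mu$ and $\ell$. The instance then lies in $\mathcal F(\mu,\ell)$, and (7) holds for small $\delta$ and $\omega$. ∎

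**Remark.** Theorem 4.5 and Lemma 3.1 give the minimax identity of the introduction. Since $\|F(x)\|\le\ell\,d(x,x^\star)$, the same lower bound holds for $d(x^T,x^\star)/D$.

For sequential deterministic methods, the construction needs only moderate curvature. The proof is in Appendix B.

**Theorem 4.6.** *There are absolute constants $c,C>0$ such that the following holds for $\kappa\ge3$ and $0<\epsilon\le1/2$. For every deterministic method making at most $c\kappa^2\log(1/\epsilon)$ calls to Exp, there is a four-dimensional instance in $\mathcal F(\mu,\ell)$ with*
$$|\sec|\,D^2\le\kappa^C/\epsilon$$
*on which the output satisfies $\|F\|>\epsilon\ell D$.*

**Remark.** Suppose a deterministic method reaches $\|F\|\le\ell D/2$ within $\kappa^{2-\gamma}\varphi(K_{\max}D^2)$ calls whenever $|\sec|\le K_{\max}$, where $\gamma>0$ and $\varphi$ is nondecreasing. Theorem 4.6 forces $\varphi$ to grow at least like a positive power.

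### 4.2 Hadamard Manifolds

The preceding construction uses positive curvature. On a Hadamard manifold we instead make steep descent exponentially unstable, and then add tiny random perturbations.

Let $\kappa\ge7$ and $\delta,\omega\in(0,1/10]$, and now put $R_t=((1-\omega)^5\cos\beta)^t$. We choose, in this order, a large $K$, a large $\Lambda$ and a small $r_c$. Constants written $c$ or $O(\cdot)$ do not depend on these three parameters. Constants written $C_K$ may depend on $K$.

**The surface.** Let $\Sigma$ have polar coordinates $(r,\vartheta)$, with $\vartheta\in\mathbb R/\Theta\mathbb Z$. For $r\ge r_c$, set
$$g_\Sigma=\frac{dr^2}{A(r)^2}+r^2d\vartheta^2,\qquad F_\Sigma=\mu r\partial_r+\lambda\partial_\vartheta.$$
Here $A$ is a fixed smooth function with $1-\omega\le A\le1$ and $0\le rA'/A\le\delta$. It is constant below $R_T/4$, and $A'>0$ on $[R_T/2,2]$. The curvature of $\Sigma$ is $-AA'/r\le0$. With $J$ the rotation by a right angle,
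$$\nabla F_\Sigma=\mu\operatorname{diag}(1-rA'/A,\,1)+\lambda AJ.$$
The proof of Lemma 4.1 also closes $\Sigma$ smoothly inside $\{r<r_c\}$. It keeps $0\le rA'/A\le\delta$ and gives $F_\Sigma$ the constants $((1-\delta)\mu,(1+\delta)\ell)$.

**The third dimension.** The function $\rho=\log r-\vartheta\tan\beta$ satisfies $F_\Sigma\rho=0$ for $r\ge r_c$. Choose a smooth periodic function $\Omega$ with $\Omega'\ge-1$ and $|\Omega''|\le1/2$, such that $\Omega'(\rho)=K$ whenever $R_T/2\le r\le2$ and $|\vartheta|\le4T+1$. Any sufficiently long period allows this. Define $\Theta$ so that the period is $\Theta\tan\beta$. Then
$$V=r^3e^{\Omega(\rho)}$$
is well defined on $\Sigma$, and $F_\Sigma V=3\mu V$ for $r\ge r_c$.

Fix a smooth convex $\phi$ with $\phi=1$ on $[0,1/2]$ and $\phi(t)=t$ for $t\ge3/2$. Fix a smooth, even, positive $\chi$ with $\chi=1$ on $[-1,1]$, $0\le-t\chi'/\chi\le3$ and $\chi\le8|t|^{-3}$. On $\Sigma\times\mathbb R$, define
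$$W=\phi\big(\Lambda\,\chi(\sqrt\Lambda\,y)\,V\big),\qquad g=g_\Sigma+W^2dy^2,\qquad F=F_\Sigma+\mu\operatorname{grad}\frac{y^2}2.$$
Choose $r_c$ so small that $W=1$ for $r\le r_c$. For large $\Lambda$, we have $W=\Lambda V$ on
$$G=\{r\ge R_T/2,\ |y|\le\Lambda^{-1/2}\}.$$
Let $G_0$ be the part of $G$ where $r\le2$ and $|\vartheta|\le4T+1$.

**Lemma 4.7.** *For large $\Lambda$, the metric $g$ is Hadamard, and $\sec\le-c<0$ on $G_0$. The field $F$ has constants $((1-2\delta)\mu,(1+2\delta)\ell)$, and $\|F\|\ge\ell r$.*

*Proof.* We first show that $V$ is convex on $\{r\ge r_c\}$. For a tangent vector $v$, put $X=d\log r(v)$ and $Y=d\vartheta(v)$. Then
$$\nabla^2\log r\,(v,v)=(rA'/A-1)X^2+A^2Y^2,\qquad\nabla^2\vartheta\,(v,v)=-2XY.$$
Let $k=3+\Omega'\ge2$, $b=-\Omega'\tan\beta$ and $P=X+bY/k$. Discarding nonnegative terms,
$$\begin{aligned}\frac{\nabla^2V(v,v)}V&\ge(kX+bY)^2-kX^2-2bXY+kA^2Y^2-\tfrac12(X-Y\tan\beta)^2\\&\ge k(k-1)P^2+Y^2-\tfrac12\big(P-\tfrac3kY\tan\beta\big)^2\\&\ge P^2+\tfrac34Y^2.\end{aligned}$$
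Since $|b|\le k$, this is at least $c\|v\|^2/r^2$. Hence each $W(\cdot,y)$ is convex on $\Sigma$.

The curvature operator of $g$ is block diagonal. It equals $-AA'/r$ on $\bigwedge^2T\Sigma$ and $-\nabla^2_\Sigma W/W$ on $T\Sigma\wedge\partial_y$. This proves both curvature claims. The metric is complete because $W\ge1$.

The $T\Sigma$ block of $\nabla F$ is $\nabla F_\Sigma$. Let $t=\Lambda\chi V$ and $E=t\phi'(t)/\phi(t)$. Convexity gives $1-1/W\le E\le1$. The diagonal entry of $\nabla F$ in the direction $\partial_y/W$ is
$$\mu\Big(3E+\frac{1-y\,\partial_yW/W}{W^2}\Big).$$
It lies in $[\mu,7\mu]$, because $0\le-y\,\partial_yW/W\le3$ and $3(1-1/W)+W^{-2}\ge1$.

For the off-diagonal blocks, use $\|dV\|\le C_KV^{2/3}$ and $W\ge\max\{1,t\}$. Their norm is
$$\frac{\mu|y|\,\|d_\Sigma W\|}{W^2}\le C_K\,\mu|y|(\Lambda\chi)^{1/3}\le2C_K\,\mu\Lambda^{-1/6},$$
which is at most $\delta\mu$ for large $\Lambda$. Finally, $\|F\|\ge\|F_\Sigma\|\ge\ell r$. ∎

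**Random layers.** For $0\le t<T$, put $L_t=(1-\omega)R_t$ and
$$H_t=\{r=L_t,\ |\vartheta|\le4T,\ |y|\le\Lambda^{-1/2}/2\}.$$
Around a point $x_j\in H_t$, use the coordinates
$$Z=K\big(r-L_t,\ L_t(\vartheta-\vartheta_j),\ W(x_j)(y-y_j)\big).$$
On any fixed bounded set of $Z$, the metric $K^2g$, its inverse and their derivatives are bounded uniformly for large $K$ and $\Lambda$. This follows from
$$\log\frac{W}{W(x_j)}=(K+3)\log\Big(1+\frac{Z_1}{KL_t}\Big)-\frac{Z_2\tan\beta}{L_t}.$$
Let the centers $x_j$ form a maximal $c/K$-separated subset of $H_t$, with $c$ small. Then every point of $H_t$ has $|Z|\le1/4$ in some chart, and the cubes $|Z|_\infty\le1$ have bounded overlap.

Fix a smooth $\psi\ge0$ supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. With all $U_j$ independent and uniform on $[-1,1]$, define
$$\varphi_j=Z_3\,\psi(Z_1)\psi(Z_2)\psi(Z_3),\qquad w_t=K^{-3}\sum_{x_j\in H_t}U_j\varphi_j.$$
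Set $w=\sum_tw_t$ and $\tilde g=e^{2w}g$. We parametrize $\tilde g$-geodesics by $g$-arclength, and write $\alpha$ for their angle with $\partial_r$.

**Lemma 4.8.** *For large $K$ and $\Lambda$, every realization of $\tilde g$ is Hadamard, and $F$ has constants $((1-3\delta)\mu,(1+3\delta)\ell)$. Along any $\tilde g$-geodesic segment in $G$:*

*(a) $r^2$ is strictly convex;*

*(b) $\vartheta$ changes by at most $4$, and $y$ by at most $\Lambda^{-1/2}/(2T)$;*

*(c) while $r$ decreases, $r\sin\alpha$ decreases by at most $O(K^{-2})$.*

*Proof.* The function $w$ is supported in $G_0\cap\{r\le1\}$, and $\|\nabla^iw\|=O(K^{i-3})$ for $i\le2$. The conformal change formulas give $\widetilde{\sec}=e^{-2w}(\sec+O(K^{-1}))$ and $\tilde\nabla F=\nabla F+O(K^{-2})$ on this support. The first claims follow from Lemma 4.7.

A $\tilde g$-geodesic has $g$-acceleration $O(K^{-2})$ in $\{r\le1\}$ and zero elsewhere. In $G$, the level sets of $r$ have principal curvatures $A/r$ and $kA/r$, with $k\ge2$. Therefore $\dot r=A\cos\alpha$ and, almost everywhere,
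$$-\dot\alpha\ge\frac{A\sin\alpha}r-O(K^{-2})\,\mathbf 1_{r\le1}.$$
It follows that $(r^2)''\ge2A^2-O(K^{-2})\ge1$. This proves (a), and shows that the time spent in $\{r\le1\}$ is at most $3$.

Integrating the inequality gives $\int r^{-1}\sin\alpha\,ds\le4$. Since $|\dot\vartheta|\le r^{-1}\sin\alpha$ and $|\dot y|\le W^{-1}\sin\alpha\le C_K\Lambda^{-1}r^{-1}\sin\alpha$, we obtain (b). Part (c) follows from $(r\sin\alpha)'=\cos\alpha\,(A\sin\alpha+r\dot\alpha)$. ∎

**Theorem 4.9.** *Let $\kappa\ge8$, $\xi\in(0,1)$ and $T,Q\ge1$. There is a distribution over three-dimensional Hadamard instances in $\mathcal F(\mu,\ell)$ with the following property. Every randomized $T$-round method that makes at most $Q$ calls to Exp and none to Log satisfies (7) with probability at least $1-\xi$.*

*Proof.* Start at $(r,\vartheta,y)=(1,0,0)$, and prolong every requested geodesic indefinitely. Let $\mathcal E_t$ be the event that those of the first $t$ rounds stay in $\{r\ge R_t\}$.

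The functions $w_t,w_{t+1},\dots$ vanish near this region. So $\mathcal E_t$ is determined by the seed and $w_0,\dots,w_{t-1}$, and on $\mathcal E_t$ these data also determine the requests of round $t+1$. Condition on these data, assume $\mathcal E_t$, and fix one requested geodesic. By Lemma 4.8(b), it satisfies $|\vartheta|\le4T$ and $|y|\le\Lambda^{-1/2}/2$ as long as $r\ge R_T$. Call it *bad* if it enters $\{r<R_{t+1}\}$.

*A bad geodesic has exponentially small momentum in $y$.* By Lemma 4.8(a), it descends monotonically to radius $R_{t+1}$. While $r\ge(1-\omega)L_t$, it must satisfy
$$\sin\alpha<(1-\omega)^2\cos\beta.$$
Otherwise Lemma 4.8(c) would give $r\ge(1-\omega)^4R_t\cos\beta-O(K^{-2})>R_{t+1}$ for the rest of the descent. In particular, $\cos\alpha\le-\sin\beta$ in this range.

Let $x$ be the point where it reaches $r=L_t+1/K$, the top of the layer. Between $x$ and radius $(1-\omega)L_t$,
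$$\dot\rho\le\frac{A\cos\alpha+\tan\beta\sin\alpha}r\le-\omega(1-\omega)\sin\beta.$$
So $\rho$ drops by some $c>0$, and $W$ drops to at most $e^{-cK}W(x)$.

Since $W$ does not depend on $y$ in $G$, the momentum $p=e^wW^2\dot y$ satisfies $\dot p=e^w\partial_yw$. Between layers, $p$ is constant and $|p|\le W$. Its value just below the layer therefore satisfies
$$|p_{\rm out}|\le e^{-cK}W(x).\tag{8}$$

*This is unlikely.* The position and velocity at $x$ do not depend on $w_t$. Measure time and distance in the metric $K^2g$. A bad geodesic crosses the layer in time $O(1)$, during which $p$ changes by $O(K^{-3})W(x)$. By (8), we may thus assume that the entry data satisfy $\cos\alpha\le-\sin\beta$ and $|p_{\rm in}|=O(K^{-3})W(x)$.

Let $\gamma_0$ be the $g$-geodesic with these entry data. For bounded times it has velocity $O(K^{-3})$ in the $y$-direction, and it is asymptotically straight in the charts. So it crosses the layer in time $O(1)$. The perturbation is $O(K^{-3})$ in $C^2$ in these charts, so the true geodesic stays within $O(K^{-3})$ of $\gamma_0$ during the crossing. Integrating $\dot p$ gives
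$$\frac{p_{\rm out}-p_{\rm in}}{W(x)}=K^{-3}\sum_jU_jI_j+O(K^{-6}),\qquad I_j=\frac{W(x_j)}{W(x)}\int_{\gamma_0}\partial_{Z_3}\varphi_j.$$

By Lemma 4.8(b) with $w_t=0$, the curve $\gamma_0$ meets $H_t$. Choose a chart $j$ in which the meeting point has $|Z|\le1/4$. Throughout the crossing $|Z_3|\le1/2$, so $\partial_{Z_3}\varphi_j=\psi(Z_1)\psi(Z_2)$. This is nonnegative, and it equals $1$ for a time bounded below. Hence $I_j\ge c$.

Given the other coefficients, (8) confines $U_j$ to an interval of length $O(K^{-3})$. So the geodesic is bad with probability $O(K^{-3})$.

By a union bound, $\mathcal E_T$ has probability $1-O(TQK^{-3})$. On this event, $\|F(x^T)\|\ge(1-O(K^{-3}))\ell R_T$. Since $A(r)\ge(1-\omega)r^\delta$ for $r\le1$, the radial path gives
$$D\le\frac{1+O(K^{-3})}{(1-\omega)(1-\delta)}.$$
Adjust $\mu$ and $\ell$ as in Theorem 4.5, take $\delta$ and $\omega$ small, and then take $K$ large. ∎

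**Corollary 4.10.** *Fix $T$ and $\xi\in(0,1)$. No coin-tossing $T$-round method guarantees $\mathbb E\|F(x^T)\|\le(1-\xi)\ell D$ for all monotone $\ell$-smooth fields with a unique zero. The same holds on Hadamard manifolds for randomized methods with a bounded number of calls to Exp and none to Log.*

*Proof.* Apply Theorems 4.5 and 4.9 with $\kappa$ large and with $\xi/4$ in place of $\xi$. ∎

Theorem 4.9 cannot be extended to methods that use Log. Appendix B proves the following with a geodesic version of the Lookahead scheme [3, 19].

**Proposition 4.11.** *On Hadamard instances, $O(\kappa^{3/2}\log(1/\epsilon))$ oracle calls suffice to reach $\|F\|\le\epsilon\ell D$, for $\epsilon\le1/2$.*

## 5 Concluding Remarks

For strongly monotone vector fields on complete manifolds, the rate of RGD is the exact limit of geometry-agnostic computation with the standard operations. Some curvature dependence in the analyses of Riemannian extragradient is therefore unavoidable. A faster curvature-free method must use more structure, such as nonpositive curvature together with logarithms, or the losses of individual players.

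Two questions remain about the lower bounds themselves. We have not determined the best exponent $C$ in Theorem 4.6. We also do not know whether Theorem 4.5 extends to continuous random seeds, which Theorem 4.9 allows.

## Appendix A: Additional Related Work

Resisting oracles go back to [14]. Criscitiello and Boumal [5] implement one on manifolds by adding bump functions to the objective, whereas we modify the metric. Accessing points only through oracles is analogous to the generic group model [11].

The metric $g_0$ is the classical Kähler cone over a Berger sphere. The rapid oscillation in Lemma 4.3 is in the spirit of Nash's corrugations and convex integration [7]. Obtaining nonpositive curvature from a convex warping function is due to Bishop and O'Neill [1].

## Appendix B: Additional Proofs

**Proof of Lemma 4.1.** We make two smooth transitions, moving inward from $r_c$.

First, in $F=\ell r(\sin\beta\,e_0+\cos\beta\,e_1)$, replace $\beta$ by a function $\tilde\beta(r)$ that rises to $\pi/2$ and satisfies $r|\tilde\beta'|\le\delta\sin\tilde\beta$. Then $\nabla F$ differs from $\ell(\sin\tilde\beta\,I+\cos\tilde\beta\,J)$ by an operator of norm $\ell r|\tilde\beta'|\le\delta\ell\sin\tilde\beta$.

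Second, keep $F=\ell re_0$ and replace $a$ by a function that rises to $1$ and satisfies $r|a'|\le\delta a$. Now $\nabla F/\ell$ is symmetric, with eigenvalues $1$, $1+ra'/a$ and $1+ra'/(2a)$.

Near the origin, the metric is Euclidean and $F(x)=\ell x$. The claimed constants hold throughout. Both transitions fit in an interval of $\log r$ of length $O(\delta^{-1}\log(\kappa/a))$, with the first two derivatives of $\log a$ in $\log r$ bounded.

For the surface $\Sigma$, apply the first transition to $\ell(\sin\beta\,r\partial_r+\cos\beta\,\partial_\vartheta)$, with $A$ constant. The same error bound holds. In the second transition, keep $F_\Sigma=\ell r\partial_r$ and lower $A$ to $2\pi/\Theta$, subject to $0\le rA'/A\le\delta$. Then $\nabla F_\Sigma=\ell\operatorname{diag}(1-rA'/A,1)$, and $\Sigma$ is Euclidean near the origin. ∎

**Proof of Theorem 4.6.** Treat each call to Exp as a round, and follow the proof of Theorem 4.5 with $\delta=1/20$. The adjusted condition number is at least $2$ and is comparable to $\kappa$. Denote it by $\kappa$ again and take $\omega=\kappa^{-2}$. For a small absolute constant $c$, we have $R_T\ge\sqrt\epsilon$. The output then satisfies
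$$\frac{\|F\|}{\ell D}\ge\frac{\sqrt\epsilon}{(1+4\delta)e^\delta}>\epsilon.$$

By the proof of Lemma 4.1, the curvature of $g_0$ is at most $\kappa^{O(1)}/R_T^2$ in absolute value. The perturbations of different rounds have disjoint supports, and the cone is scale invariant. It therefore suffices to normalize $R_t=\ell=1$ and to choose $w$ with $C^2$ norm $\kappa^{O(1)}$ in Euclidean coordinates.

Call a positive quantity *tame* if it lies between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$, with absolute exponents. On $\{1/4\le r\le1\}$, the metric, its inverse and the frame have tame bounds on all derivatives of fixed order. We make each choice in the construction tame.

*Entry.* Along the requested geodesic, $\langle F,\dot\gamma\rangle$ increases at rate at least $1/(2\kappa)$, and it lies in $[-1,1]$ while $r\le1$. So the geodesic spends time at most $4\kappa$ in $\{r\le1\}$. At most $4\kappa/\omega$ of its excursions into $\{r<1\}$ reach radius $1-\omega$.

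By the pigeonhole principle, we can choose $\bar R$ and a tame $\Delta$ such that no excursion has its minimum radius in $(\bar R-\Delta,\bar R)$. If the geodesic never enters $\{r<\bar R\}$, take $w=0$. Otherwise, after its first entry, $r^2=\bar R^2+2\bar R\dot r(0)s+s^2$ reaches $(\bar R-\Delta)^2$. This forces $\dot r(0)^2\ge\Delta$.

*The curve.* We have $z^2\ge(s-s_*)^2\cos^2\beta$ for some $s_*$. So we can choose a small tame $s_1$ for which $z_1$ and $\bar R-r_1$ are tame. A tame $\sigma$ then suffices in Lemma 4.4. The resulting curve has length $O(\kappa)$ and tame bounds on its derivatives of fixed order. On $[s_1,S]$, both $h(\dot c,\dot c)$ and the margins in properties (b) and (c) are tame.

*General position.* There is a tame $\Delta_0$ such that the Euclidean direction of $\dot c$ varies by less than $\pi/6$ on $[0,s_1+4\Delta_0]$ and on every interval of length $4\Delta_0$. Let $\psi\ge0$ be smooth and supported in $(-1,1)$, with integer translates summing to one. Add to $c(s)$ the term
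$$\tau_1\sum_{j\ge1}\psi\Big(\frac{s-s_1}{\Delta_0}-j\Big)U_j,$$
where the $U_j$ are independent and uniform in the unit ball of $\mathbb R^4$. A small tame $\tau_1$ preserves the preceding bounds up to constants, and ensures (5) after reparametrization.

Call a pair $s<s'$ *distant* if $s'-s\ge2\Delta_0$ and $s'\ge s_1+2\Delta_0$. For such a pair, some $U_j$ has weight at least $\tau_1/2$ at $s'$ and weight zero at $s$. Hence
$$\Pr\big(|c(s)-c(s')|\le\varrho\big)\le(2\varrho/\tau_1)^4.$$
A union bound over a grid of pairs with spacing $\varrho$, together with the tame speed bound, shows that some distant pair is $\varrho$-close with probability at most $\kappa^{O(1)}\varrho^2$. This is less than one for a tame $\varrho$. All other pairs lie on a common nearly straight arc. So some realization has a tubular neighborhood of tame radius.

*Steering.* The functions $w_0$ and $\chi$ in Lemma 4.3 can now be chosen with tame $C^2$ bounds, and a tame $\tau$ suffices. Thus $w$ has $C^2$ norm $\kappa^{O(1)}$. Undoing the normalization gives $|\sec|\,D^2\le\kappa^{O(1)}/R_T^2\le\kappa^{O(1)}/\epsilon$. ∎

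**Proof of Proposition 4.11.** Put $\tau=1/(4\ell)$, $m=\lceil3\sqrt\kappa\rceil$ and $\eta=\tau/m$. From $x$, take $m$ steps of RGD with step size $\eta$ to reach $x'$. Let $x^+$ be the midpoint of $x$ and $x'$. Write $B=\tau\|F(x)\|$ and $d=d(x,x^\star)$.

The flow $\Phi_s$ of $-F$ is $e^{-\mu s}$-Lipschitz. For $\gamma(s)=\mathrm{Exp}_y(-sF(y))$, the curve $s\mapsto\Phi_{\eta-s}(\gamma(s))$ has speed at most $\|\dot\gamma+F(\gamma)\|\le\ell s\|F(y)\|$. So one step deviates from the flow by at most $\ell\eta^2\|F(y)\|/2$. By (3), $\|F\|\le2\|F(x)\|$ during the $m$ steps. Summing the deviations,
$$d(x',\Phi_\tau x)\le\frac B{4m}.$$

For $s\le\tau$ we have $\frac34\|F(x)\|\le\|F(\Phi_sx)\|\le\|F(x)\|$. Strong convexity of the squared distance gives
$$\frac{d^2}{ds^2}\,\frac{d(x,\Phi_sx)^2}2\ge\|F(\Phi_sx)\|\big(\|F(\Phi_sx)\|-\ell B\big)\ge\tfrac38\|F(x)\|^2.$$
Hence $d(x,x')\ge(\sqrt{3/8}-1/12)B\ge B/2$.

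Apply strong convexity at the midpoint, and then Young's inequality with weight $1/(4\kappa)$:
$$\begin{aligned}d(x^+,x^\star)^2&\le\frac{d^2}2+\frac12\Big(e^{-1/(4\kappa)}d+\frac B{4m}\Big)^2-\frac{B^2}{16}\\&\le\frac{1+e^{-1/(4\kappa)}}2\,d^2\le\Big(1-\frac1{10\kappa}\Big)d^2.\end{aligned}$$
Thus $O(\kappa\log(1/\epsilon))$ repetitions suffice, and each makes $O(\sqrt\kappa)$ oracle calls. ∎
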